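\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,upgreek,booktabs,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{\Alph{ass}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\prox}{prox}

\title{A Short Convergence Proof for Subgradient Langevin Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the non-asymptotic convergence theorems of Habring, Holler and Pock for subgradient Langevin sampling from densities $\pi(x)\propto e^{-F(x)-G(Kx)}$. The original proof rests on the evolution variational inequality for the heat flow, which it imports from the theory of Wasserstein gradient flows. Here a full iteration is handled by one coupling and one application of Jensen's inequality. The only analytic input is a bound for the Gaussian kernel, which we prove in a few lines from Plancherel's theorem and the maximum modulus principle. All Kullback--Leibler and Wasserstein bounds are recovered with their original constants. For the proximal method, the contraction estimate is obtained without smoothness of $F$ and without a step size restriction.
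\end{abstract}

\noindent\textbf{Key words.} Langevin algorithms, non-smooth sampling, Kantorovich duality, Gaussian kernel.

\noindent\textbf{MSC codes.} 65C40, 65C05, 49Q22

\section{Introduction}
We revisit the convergence analysis of two algorithms that Habring, Holler and Pock \cite{HHP} introduced for target densities
\begin{equation}\label{eq:target}
\pi(x)=\frac{e^{-U(x)}}{\int e^{-U(y)}\dd y},\qquad U(x)=F(x)+G(Kx).
\end{equation}
Here $F:\R^d\to[0,\infty)$, $G:\R^{d'}\to[0,\infty)$, the map $K:\R^d\to\R^{d'}$ is linear, and $e^{-U}$ is integrable. The hypotheses of \cite{HHP} are in force throughout.

\begin{ass}\label{ass}
Both $F$ and $G$ are convex, $G$ is $L_G$-Lipschitz, and one of the following holds:
\begin{itemize}
\item[(a)] $F$ is $L_F$-Lipschitz, in which case we set $\phi(\tau)=L_F\sqrt{2d\tau}$;
\item[(b)] $F$ has an $L_{\nabla F}$-Lipschitz gradient, in which case we set $\phi(\tau)=\tau L_{\nabla F}d$.
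\end{itemize}
\end{ass}

Each algorithm alternates a subgradient step for $G\circ K$, a proximal or gradient step for $F$, and the addition of Gaussian noise. The main result \cite[Theorem 4.6]{HHP} bounds the Kullback--Leibler (KL) divergence from a weighted average of the laws of the iterates to $\pi$. For strongly convex $F$ it is complemented by Wasserstein bounds for the last iterate.

The two deterministic steps are controlled by elementary convexity inequalities. The difficulty lies in the noise, which always increases the quadratic cost of a fixed coupling with $\pi$. In \cite{HHP} it is dealt with by quoting the evolution variational inequality (EVI)
\begin{equation}\label{eq:evi}
2\tau\{\Hc(\mu*\gamma_\tau)-\Hc(\nu)\}\le W_2^2(\mu,\nu)-W_2^2(\mu*\gamma_\tau,\nu)
\end{equation}
from \cite[Lemma 5]{DMM}, where $\Hc(\nu)=\int\nu\log\nu$ and $\gamma_\tau$ is the centered Gaussian density with covariance $2\tau I$.

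Our proof does not assume \eqref{eq:evi}. Instead, we write down a positive random variable $M$ with $\E M\le1$ for which the inequality $\E\log M\le0$ gives the estimate for a full iteration. The bound $\E M\le 1$ comes from the fact that, at imaginary time, the Gaussian kernel is the kernel of a Fourier transform up to factors of modulus one.

\section{Related Works}\label{sec:related}
The plan of bounding the KL divergence after one step by a difference of squared Wasserstein distances, and then summing, is due to Durmus, Majewski and Miasojedow \cite{DMM}. It is adapted to other splittings and weaker assumptions in \cite{SKR,HHP,FH}. We keep this plan, together with the convexity estimates of Lemmas \ref{lem:convex} and \ref{lem:grad}, which come from \cite{DMM,HHP}. Probabilistic arguments lead to Wasserstein bounds in \cite{Lehec} for Lipschitz potentials and in \cite{DK} for smooth, strongly convex ones. The authors of \cite{DK} point out that their argument does not provide the averaged KL bounds under mere convexity.

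In \cite{DMM}, inequality \eqref{eq:evi} is obtained by integrating in time a differential inequality from the theory of Ambrosio, Gigli and Savar\'e \cite{AGS}. Behind it stand optimal transport maps, the displacement convexity of $\Hc$, and the differentiability of $W_2^2$ along absolutely continuous curves. Daneri and Savar\'e \cite{DS} give an Eulerian proof based on the Benamou--Brenier formula; see also \cite[Section 5.1]{BGG}. A third proof, given in \cite{AGS15} and sketched in \cite[Section 6]{BGL}, shares with ours the use of Kantorovich duality. It evolves the dual potentials by the Hopf--Lax semigroup along a curve of densities. Each of these proofs differentiates along a curve of measures and needs a regularity or approximation argument to justify doing so, see Table \ref{tab}.

We do not claim the inequality in Lemma \ref{lem:kernel} as new. It is a dual form of the lower bound on the entropic transport cost that follows from the dynamical formula of Duong, Laschos and Renger \cite[(6)]{DLR}. It can also be read as the integrated maximum principle for the heat equation \cite{Grig} with a Hopf--Lax weight. The idea of estimating heat kernels by a Phragm\'en--Lindel\"of argument in complex time is due to Davies \cite{Davies} and was developed by Coulhon and Sikora \cite{CS}. What we have not seen elsewhere is the direct proof of Lemma \ref{lem:kernel} given below, and the passage from it to the one-step estimate, or to \eqref{eq:evi}, by a single use of Jensen's inequality. This yields the following.
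\begin{itemize}
\item We prove Theorem 4.6 of \cite{HHP}, and also Theorems 4.13, 4.16 and 5.2 there, under the same hypotheses and with the same constants. From optimal transport we use only Kantorovich's duality theorem. No curve of measures, transport map, differential equation or free energy functional is needed.
\item For $m$-strongly convex $F$ and the proximal method, we get the contraction factor $(1+m\tau)^{-1}$ for every step size $\tau$, also when $F$ is non-differentiable. The factor in \cite{HHP} is $1-m\tau/2$, for smooth $F$ and small $\tau$.
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{lp{7.2cm}l}
\toprule
Proof & Main tools for the noise step & Differentiates along\\
\midrule
\cite{HHP} via \cite{DMM,AGS} & Optimal maps, displacement convexity, Wasserstein subdifferential calculus & the heat flow\\
\cite{DS,BGG} & Benamou--Brenier formula, smoothing of curves & a family of curves\\
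\cite{AGS15,BGL} & Kantorovich duality, Hamilton--Jacobi equation, regularized curves & a curve of densities\\
This paper & Kantorovich duality, Plancherel's theorem, maximum modulus principle & --\\
\bottomrule
\end{tabular}
\caption{Ways of controlling the Gaussian step.}\label{tab}
\end{table}

\paragraph{Outline of the paper.}
Section \ref{sec:prelim} fixes the notation. Section \ref{sec:prox} proves the main theorem and its strongly convex refinement, Section \ref{sec:grad} covers the explicit method, and Section \ref{sec:concl} concludes. The routine convexity computations are collected in Appendix \ref{app}.

\section{Notation and Preliminaries}\label{sec:prelim}
The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced operator norm, and the upright $\uppi$ is the circle constant. We abbreviate
\[
L=L_G\|K\|,\qquad \beta(\tau)=\phi(\tau)+\tfrac12\tau L^2,\qquad
\gamma_\tau(x)=(4\uppi\tau)^{-d/2}e^{-\|x\|^2/(4\tau)}.
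\]
For $m\ge0$ we call $F$ $m$-strongly convex if $F-\frac m2\|\cdot\|^2$ is convex. The point $\prox_{\tau F}(z)$ is the minimizer of $\tau F+\frac12\|\cdot-z\|^2$; it depends continuously on $z$. We fix a measurable selection $\theta(u)\in\partial G(u)$ of subgradients. The vectors $B,B_1,B_2,\dots$ are independent and standard Gaussian in $\R^d$.

A measure and its Lebesgue density share the same symbol. For a probability density $\rho$, the negative part of $\log(\rho/\pi)$ is $\rho$-integrable, and $\KL(\rho|\pi)=\int\rho\log(\rho/\pi)\in[0,\infty]$ is convex in $\rho$. Let $\Pc_2(\R^d)$ be the set of probability measures with finite second moment. For $\mu,\nu\in\Pc_2(\R^d)$, Kantorovich's duality theorem \cite[Theorem 1.3]{Villani} states that
\begin{equation}\label{eq:duality}
W_2^2(\mu,\nu):=\min_{X\sim\mu,\,Y\sim\nu}\E\|X-Y\|^2=\sup_{(f,g)}\Big\{\int f\dd\mu+\int g\dd\nu\Big\}.
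\end{equation}
The supremum runs over bounded continuous admissible pairs, where a pair of measurable functions $f,g:\R^d\to\R$ is \emph{admissible} if
\[
f(x)+g(y)\le\|x-y\|^2\qquad\text{for all }x,y\in\R^d.
\]

\begin{lemma}\label{lem:moment}
The target $\pi$ belongs to $\Pc_2(\R^d)$.
\end{lemma}
The standard argument is recalled in Appendix \ref{app}.

\section{Proximal-subgradient Langevin Sampling}\label{sec:prox}
The first method of \cite{HHP} is built from the maps
\[
s_\tau(x)=x-\tau K^*\theta(Kx),\qquad p_\tau(z)=\prox_{\tau F}(z).
\]
It is shown in Algorithm \ref{algo}, with the step sizes indexed as in the theorems of \cite{HHP}.

\begin{algorithm}[h]
\caption{Prox-sub \cite{HHP}}\label{algo}
\textbf{Input:} $X_0\sim\mu\in\Pc_2(\R^d)$, independent of $(B_k)_k$, and step sizes $\tau_1,\tau_2,\ldots>0$.
\begin{algorithmic}[1]
\FOR{$k=1,2,\dots$}
\STATE $Z_{k-1}=s_{\tau_k}(X_{k-1})$
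\STATE $X_k=p_{\tau_{k+1}}(Z_{k-1})+\sqrt{2\tau_{k+1}}\,B_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We write $\mu_k$ for the law of $X_k$ and $\eta_k$ for the law of $Z_k$. In the notation of \cite{HHP}, $\mu_k=\mu Q^k_\tau$ and $\eta_k=\mu Q^k_\tau S^G_{\tau_{k+1}}$.

\subsection{Convergence in a General Setting}
The goal of this subsection is Theorem \ref{thm:main}. We first record what is needed about $F$ and $G$.

\begin{lemma}\label{lem:convex}
For all $\tau>0$ and $x,y,z\in\R^d$,
\begin{align}
\|s_\tau(x)-y\|^2+2\tau\{G(Kx)-G(Ky)\}&\le\|x-y\|^2+\tau^2L^2,\label{eq:G}\\
\|p_\tau(z)-y\|^2+2\tau\{F(p_\tau(z))-F(y)\}&\le\|z-y\|^2,\label{eq:F}\\
\E F(x+\sqrt{2\tau}B)&\le F(x)+\phi(\tau).\label{eq:noise}
\end{align}
\end{lemma}
These inequalities are verified in Appendix \ref{app}. The next lemma takes the place of gradient flow theory.

\begin{lemma}\label{lem:kernel}
Let $\rho,\sigma$ be probability densities on $\R^d$, let $(f,g)$ be admissible, and let $\tau>0$. Then
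\begin{equation}\label{eq:kernel}
\iint\sqrt{\rho(x)\sigma(y)}\;e^{(f(x)+g(y))/(4\tau)}\,\gamma_\tau(x-y)\dd x\dd y\le1.
\end{equation}
\end{lemma}

\begin{proof}
Let $a$ and $b$ be $\sqrt\rho$ and $\sqrt\sigma$ multiplied by the indicator function of a ball. They are integrable and have $L^2$ norm at most one. Put $D(x,y)=\|x-y\|^2-f(x)-g(y)\ge0$ and, with the principal branch of the power,
\[
\Phi(\zeta)=\Big(\frac{\zeta}{4\uppi\tau}\Big)^{d/2}\iint a(x)b(y)\,e^{-\zeta D(x,y)/(4\tau)}\dd x\dd y,\qquad\operatorname{Re}\zeta\ge0.
\]
By monotone convergence it suffices to show $\Phi(1)\le1$. Since $D\ge0$, the exponential has modulus at most one. Hence $\Phi$ is continuous on the closed half-plane, holomorphic in its interior, and $O(|\zeta|^{d/2})$.

Let $\zeta=it$ with real $t\ne0$. We have $D(x,y)=(\|x\|^2-f(x))+(\|y\|^2-g(y))-2\langle x,y\rangle$, so the double integral equals
\[
\iint\tilde a(x)\tilde b(y)\,e^{it\langle x,y\rangle/(2\tau)}\dd x\dd y\qquad\text{with }|\tilde a|=a,\ |\tilde b|=b.
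\]
By the Cauchy--Schwarz inequality and Plancherel's theorem, its modulus is at most $(4\uppi\tau/|t|)^{d/2}$. Thus $|\Phi|\le1$ on the imaginary axis.

For $\delta>0$, the function $\Phi(\zeta)(1+\delta\zeta)^{-d}$ also has modulus at most one on the imaginary axis, and it tends to zero as $|\zeta|\to\infty$. The maximum modulus principle on large half-discs gives $\Phi(1)\le(1+\delta)^d$. Now let $\delta\to0$.
\end{proof}

We can now estimate a full iteration. The step for $F$ is left general, so that the result also serves in the later sections.

\begin{proposition}\label{prop:step}
Let $\tau>0$, $q\ge0$, and let $p:\R^d\to\R^d$ be measurable with
\begin{equation}\label{eq:descent}
\|p(z)-y\|^2+2\tau\{F(p(z))-F(y)\}\le q\|z-y\|^2\qquad\text{for all }y,z\in\R^d.
\end{equation}
Let $Z\sim\eta\in\Pc_2(\R^d)$ be independent of $B$. Denote by $\rho$ the law of $X=p(Z)+\sqrt{2\tau}B$ and by $\eta^+$ the law of $s_\tau(X)$. Then $\rho,\eta^+\in\Pc_2(\R^d)$ and
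\begin{equation}\label{eq:step}
2\tau\KL(\rho|\pi)+W_2^2(\eta^+,\pi)\le q\,W_2^2(\eta,\pi)+2\tau\beta(\tau).
\end{equation}
\end{proposition}

\begin{proof}
Take an optimal coupling $(Z,Y)$ of $\eta$ and $\pi$, independent of $B$, and write $P=p(Z)$. By \eqref{eq:descent} with $y=0$ and $F\ge0$, the vector $P$ is square integrable. So are $X$ and $s_\tau(X)$, because $\|s_\tau(x)-x\|\le\tau L$. The density $\rho(x)=\E\gamma_\tau(x-P)$ is positive and finite.

Let $(f_0,g_0)$ be a bounded continuous admissible pair. By \eqref{eq:G}, the pair
\[
f(x)=f_0(s_\tau(x))+2\tau G(Kx)-\tau^2L^2,\qquad g(y)=g_0(y)-2\tau G(Ky)
\]
is admissible as well. Define
\begin{equation}\label{eq:M}
M=\sqrt{\frac{\rho(X)}{\pi(Y)}}\;e^{(f(X)+g(Y))/(4\tau)}\;\frac{\gamma_\tau(X-Y)}{\gamma_\tau(X-P)}.
\end{equation}
Given $(P,Y)$, the vector $X$ has density $\gamma_\tau(\cdot-P)$, which cancels the last denominator. Since $Y$ has density $\pi$, the mean $\E M$ is the integral in \eqref{eq:kernel} with $\sigma=\pi$. Therefore $\E M\le1$, and Jensen's inequality gives $\E\log M\le0$.

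To compute $\log M$, insert $\pi(Y)=\pi(X)e^{U(X)-U(Y)}$ and $X-Y=(P-Y)+\sqrt{2\tau}B$. The terms containing $G$ cancel, and
\[
\begin{aligned}
4\tau\log M={}&2\tau\log\frac{\rho(X)}{\pi(X)}+f_0(s_\tau(X))+g_0(Y)-\tau^2L^2\\
&-2\tau\{F(X)-F(Y)\}-\|P-Y\|^2-2\sqrt{2\tau}\,\langle B,P-Y\rangle.
\end{aligned}
\]
The first term has mean $2\tau\KL(\rho|\pi)\in[0,\infty]$. All other terms are integrable, as $F$ grows at most quadratically, and the last one has mean zero. Taking expectations, and then using \eqref{eq:noise} and \eqref{eq:descent}, we find
\[
\begin{aligned}
2\tau\KL(\rho|\pi)+\int f_0\dd\eta^++\int g_0\dd\pi
&\le\E\big[\|P-Y\|^2+2\tau\{F(X)-F(Y)\}\big]+\tau^2L^2\\
&\le\E\big[\|P-Y\|^2+2\tau\{F(P)-F(Y)\}\big]+2\tau\beta(\tau)\\
&\le q\,W_2^2(\eta,\pi)+2\tau\beta(\tau).
\end{aligned}
\]
By \eqref{eq:duality}, the supremum over $(f_0,g_0)$ yields \eqref{eq:step}.
\end{proof}

For weights $\lambda_k>0$, a burn-in time $N\ge0$ and $n\ge1$, set
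\[
\Lambda_{N,N+n}=\sum_{k=N+1}^{N+n}\lambda_k,\qquad\nu_n^N=\Lambda_{N,N+n}^{-1}\sum_{k=N+1}^{N+n}\lambda_k\mu_k.
\]

\begin{theorem}[{\cite[Theorem 4.6]{HHP}}]\label{thm:main}
Under Assumption \ref{ass}, if $\lambda_{k+1}/\tau_{k+2}\le\lambda_k/\tau_{k+1}$ for every $k$, then
\[
\KL(\nu_n^N|\pi)\le\Lambda_{N,N+n}^{-1}\bigg[\frac{\lambda_{N+1}}{2\tau_{N+2}}W_2^2(\eta_N,\pi)+\sum_{k=N+1}^{N+n}\lambda_k\Big\{\phi(\tau_{k+1})+\frac12\tau_{k+1}L_G^2\|K\|^2\Big\}\bigg].
\]
\end{theorem}

\begin{proof}
Write $w_k=W_2^2(\eta_k,\pi)$ and $c_k=\lambda_k/(2\tau_{k+1})$, so that $c_{k+1}\le c_k$. We have $\eta_0\in\Pc_2(\R^d)$, and by \eqref{eq:F}, Proposition \ref{prop:step} applies to each iteration in turn, with $q=1$, $\tau=\tau_{k+1}$ and $(\eta,\rho,\eta^+)=(\eta_{k-1},\mu_k,\eta_k)$. Multiplying \eqref{eq:step} by $c_k$ gives
\[
\lambda_k\KL(\mu_k|\pi)\le c_kw_{k-1}-c_{k+1}w_k+\lambda_k\beta(\tau_{k+1}).
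\]
Sum over $k=N+1,\dots,N+n$ and use the convexity of $\KL(\cdot|\pi)$.
\end{proof}

The complexity estimate \cite[Corollary 4.8]{HHP} is the case of constant parameters.

\begin{corollary}
Let $\epsilon>0$, $\lambda_k=1$ and $\tau_k=\tau$ with $\beta(\tau)<\epsilon/2$. Then $\KL(\nu_n^N|\pi)<\epsilon$ as soon as $n>W_2^2(\eta_N,\pi)/(\epsilon\tau)$.
\end{corollary}

\begin{remark}\label{rem:evi}
The same computation proves the EVI \eqref{eq:evi} for all $\mu,\nu\in\Pc_2(\R^d)$ with $\Hc(\nu)$ finite. Let $(P,Y)$ be an optimal coupling of $\mu$ and $\nu$, and let $X=P+\sqrt{2\tau}B$, which has the bounded density $\rho=\mu*\gamma_\tau$. Define $M$ by \eqref{eq:M}, with $\nu$ in place of $\pi$ and any bounded admissible pair $(f,g)$. Then $\E\log M\le0$ reads
\[
2\tau\{\Hc(\rho)-\Hc(\nu)\}+\int f\dd\rho+\int g\dd\nu\le W_2^2(\mu,\nu),
\]
and the supremum over $(f,g)$ gives \eqref{eq:evi}.
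\end{remark}

\subsection{Improved Convergence for Strongly Convex $F$}
Strong convexity enters only through the factor $q$ in \eqref{eq:descent}.

\begin{lemma}\label{lem:strong}
If $F$ is $m$-strongly convex, then for every $\tau>0$ the map $p_\tau$ satisfies \eqref{eq:descent} with $q=(1+m\tau)^{-1}$.
\end{lemma}
The computation is again in Appendix \ref{app}.

\begin{theorem}\label{thm:strong}
Under Assumption \ref{ass}, let $F$ be $m$-strongly convex and choose numbers $q_j\ge(1+m\tau_j)^{-1}$.
\begin{itemize}
\item[(i)] For every $k\ge0$,
\[
W_2^2(\eta_k,\pi)\le W_2^2(\eta_0,\pi)\prod_{j=2}^{k+1}q_j+\sum_{j=2}^{k+1}2\tau_j\beta(\tau_j)\prod_{i=j+1}^{k+1}q_i.
\]
For constant $\tau_j=\tau$ and $q_j=q<1$, the right-hand side is at most $q^kW_2^2(\eta_0,\pi)+2\tau\beta(\tau)/(1-q)$.
\item[(ii)] If $q_{k+2}\lambda_{k+1}/\tau_{k+2}\le\lambda_k/\tau_{k+1}$ for every $k$, then
\[
\KL(\nu_n^N|\pi)\le\Lambda_{N,N+n}^{-1}\bigg[\frac{q_{N+2}\lambda_{N+1}}{2\tau_{N+2}}W_2^2(\eta_N,\pi)+\sum_{k=N+1}^{N+n}\lambda_k\beta(\tau_{k+1})\bigg].
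\]
\end{itemize}
\end{theorem}

\begin{proof}
With $w_k$ and $c_k$ as before, Proposition \ref{prop:step} and Lemma \ref{lem:strong} give
\begin{equation}\label{eq:recursion}
2\tau_{k+1}\KL(\mu_k|\pi)+w_k\le q_{k+1}w_{k-1}+2\tau_{k+1}\beta(\tau_{k+1}),\qquad k\ge1.
\end{equation}
For (i), drop the nonnegative KL term and iterate; in the constant case, sum the geometric series. For (ii), the hypothesis says $q_{k+2}c_{k+1}\le c_k$. Multiplying \eqref{eq:recursion} by $c_k$ therefore gives
\[
\lambda_k\KL(\mu_k|\pi)\le q_{k+1}c_kw_{k-1}-q_{k+2}c_{k+1}w_k+\lambda_k\beta(\tau_{k+1}),
\]
and we conclude by summation and convexity of $\KL(\cdot|\pi)$.
\end{proof}

\begin{remark}
Theorems 4.13 and 4.16 of \cite{HHP} assume case (b) of Assumption \ref{ass}, $m>0$ and $\tau_j\le m/(2L_{\nabla F}^2-m^2)$. As $m\le L_{\nabla F}$, this forces $m\tau_j\le1$, and hence $(1+m\tau_j)^{-1}\le1-m\tau_j/2$. In case (b) we also have
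\begin{equation}\label{eq:bias}
2\tau\beta(\tau)=\big(2L_{\nabla F}d+L_G^2\|K\|^2\big)\tau^2.
\end{equation}
With the choice $q_j=1-m\tau_j/2$, parts (i) and (ii) are thus exactly those two theorems.
\end{remark}

\section{Gradient-subgradient Langevin Sampling}\label{sec:grad}
Assume now case (b) of Assumption \ref{ass}. The second method of \cite{HHP}, Grad-sub, is Algorithm \ref{algo} with $p_\tau$ replaced by $\bar p_\tau(z)=z-\tau\nabla F(z)$. We keep the notation $\mu_k$, $\eta_k$ and $\nu_n^N$ for the resulting laws.

\begin{lemma}\label{lem:grad}
If $F$ is $m$-strongly convex with $m\ge0$, and $\tau L_{\nabla F}\le1$, then $\bar p_\tau$ satisfies \eqref{eq:descent} with $q=1-m\tau\ge0$.
\end{lemma}
This follows from \cite[(17)]{DMM}; we include the derivation in Appendix \ref{app}.

\begin{theorem}\label{thm:grad}
Let $F$ be $m$-strongly convex with $m\ge0$, and let $\tau_jL_{\nabla F}\le1$ for every $j$. Then Grad-sub satisfies (i) and (ii) of Theorem \ref{thm:strong} with $q_j=1-m\tau_j$. For $m>0$ and a constant step size $\tau$, this gives
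\[
W_2^2(\eta_k,\pi)\le(1-m\tau)^kW_2^2(\eta_0,\pi)+\big(2L_{\nabla F}d+L_G^2\|K\|^2\big)\frac\tau m.
\]
\end{theorem}

\begin{proof}
Proposition \ref{prop:step} and Lemma \ref{lem:grad} give \eqref{eq:recursion} with these $q_j$, and the proof of Theorem \ref{thm:strong} used nothing else. For the last display insert \eqref{eq:bias}.
\end{proof}

For $m>0$, part (i) is \cite[Theorem 5.2]{HHP}. For $m=0$, part (ii) is the bound of Theorem \ref{thm:main} for Grad-sub.

\section{Conclusion and Future Work}\label{sec:concl}
The convergence theorems of \cite{HHP} follow from pointwise convexity inequalities, Kantorovich duality, and Jensen's inequality for the random variable \eqref{eq:M}. By Remark \ref{rem:evi}, the argument can also replace the appeal to gradient flows in any other analysis that uses them only through \eqref{eq:evi}.

\paragraph{Future Work.}
The proof of Lemma \ref{lem:kernel} uses the quadratic cost only through its bilinear cross term. A Bregman divergence has the same structure after a change of variables in one argument, so it would be interesting to know whether mirror Langevin methods admit a similar proof.

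\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
The convex set $\{U\le U(0)+1\}$ contains a ball around the origin, and it has finite volume because $e^{-U}$ is integrable. Hence it lies in some ball $\{\|x\|<r\}$. By convexity, $U(x)\ge U(0)+\|x\|/r$ for $\|x\|\ge r$, so $\pi$ has exponential tails.
\end{proof}

\begin{proof}[Proof of Lemmas \ref{lem:convex} and \ref{lem:strong}]
Let $\xi=K^*\theta(Kx)$. Subgradients of $G$ have norm at most $L_G$, so $\|\xi\|\le L$. Moreover, $\langle\xi,y-x\rangle\le G(Ky)-G(Kx)$. Expanding $\|x-y-\tau\xi\|^2$ gives \eqref{eq:G}.

Next let $F$ be $m$-strongly convex with $m\ge0$. Put $p=p_\tau(z)$, $u=z-p$, $v=p-y$ and $c=m\tau$. Since $u/\tau\in\partial F(p)$, we have $2\tau\{F(p)-F(y)\}\le2\langle u,v\rangle-c\|v\|^2$. Consequently,
\[
\|v\|^2+2\tau\{F(p)-F(y)\}\le(1-c)\|v\|^2+2\langle u,v\rangle=\frac{\|u+v\|^2-\|u-cv\|^2}{1+c}\le\frac{\|z-y\|^2}{1+m\tau}.
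\]
This is Lemma \ref{lem:strong}, and the case $m=0$ is \eqref{eq:F}.

In case (a), inequality \eqref{eq:noise} follows from $\E\|B\|\le\sqrt d$. In case (b), take $h=\sqrt{2\tau}B$ and expectations in the Taylor estimate
\begin{equation}\label{eq:taylor}
F(x+h)\le F(x)+\langle\nabla F(x),h\rangle+\tfrac12L_{\nabla F}\|h\|^2.
\end{equation}
This gives $\E F(x+\sqrt{2\tau}B)\le F(x)+\tau L_{\nabla F}d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:grad}]
Expanding the square and using strong convexity at $z$, we get
\[
\|\bar p_\tau(z)-y\|^2\le(1-m\tau)\|z-y\|^2+2\tau\{F(y)-F(z)\}+\tau^2\|\nabla F(z)\|^2.
\]
Since $\tau L_{\nabla F}\le1$, estimate \eqref{eq:taylor} with $x=z$ and $h=-\tau\nabla F(z)$ gives $\tau^2\|\nabla F(z)\|^2\le2\tau\{F(z)-F(\bar p_\tau(z))\}$. Together these inequalities prove \eqref{eq:descent}. Finally, $m\le L_{\nabla F}$ implies $1-m\tau\ge0$.
\end{proof}

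\end{document}
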